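# Learning Representations under Unknown Dependent Inputs via Mitigating Higher-Order Random Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

A useful representation keeps the few directions of a $d$-dimensional input along which the classes differ. When the difference first appears in moments of order $p$, efficient algorithms are believed to need about $d^{p/2}$ samples. Published algorithms that attain this rate rely on Gaussian or spherically symmetric inputs. We attain it without symmetry, without independence between relevant and irrelevant directions, and without a model for the labels.

Our starting point is the Pure Square Euclidean Distance (PSED), which removes chance agreement from the labels. We also remove chance from the similarity, through a closed form that requires no knowledge of the input distribution. We then build a linear network in which each layer keeps half of the spectrum of the PSED gradient. From $O(\varepsilon^{-4}d^{\max(p,2)/2})$ samples, it reduces the input to dimension $O(\varepsilon^{-4})$ and preserves, to within $\varepsilon$, the joint cumulants of order at most $p$ between the label and every direction. This holds for every input distribution with bounded Poincaré constant. We derive agnostic learning of polynomial networks at the same rate. For strongly log-concave inputs we also learn non-monotone single-index models and, under smoothness, recover the hidden subspace of a deep bias-free ReLU network from $O(d)$ samples.

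## 1. Introduction

Representation learning maps a high-dimensional input to a few features from which the label can be predicted. Many objectives do this by comparing a similarity matrix $\mathbf K$ with the label adjacency matrix $A=YY^{\mathsf T}$. Wang et al. (2025) point out that part of the agreement between these matrices arises by chance, and call this part *random consistency*. Subtracting the average over label permutations gives their loss, whose closed form is

$$
d_{PSED}(\mathbf K)=-2\sum_{i\ne j}(A_{ij}-\bar A)\,\mathbf K_{ij},\qquad \bar A=\frac1{n(n-1)}\sum_{i\neq j}A_{ij}. \tag{1}
$$

They study its concentration, report good empirical performance, and leave its optimization open. The underlying question is whether such a loss can find the discriminative features, and how many samples it needs to do so.

Gaussian inputs provide a benchmark. If the label depends on a few directions and the dependence first appears at order $p\ge2$, then order $d^{p/2}$ samples suffice, and low-degree methods cannot improve the exponent (Damian et al., 2024; 2025). The algorithms use the Hermite polynomials of the known input distribution. Their analysis uses the independence of the irrelevant directions from the relevant ones. Neither is available for general data, where the standard alternative is polynomial regression with order $d^p$ features.

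Chance correction suggests a way forward, because it obtains its baseline by recombining samples and never uses the input distribution. Equation (1) corrects only the labels, and we show that this is not enough. A polynomial similarity also contains products of lower-order effects with moments of the input. Once these are removed, the total signal over all directions is bounded independently of $d$. Only a few directions can then matter, whatever the labels are.

Our contributions are the following.

- We give an analytic solution for a similarity that is free of this higher-order random consistency (Theorem 3.2).
- We prove that PSED gradients with this similarity find a representation of constant dimension from $O(d^{\max(p,2)/2})$ samples (Theorem 5.2). The labels are arbitrary, the input coordinates may be dependent, and there is no logarithmic factor. The exponent matches the low-degree lower bound for Gaussian inputs.
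- We derive guarantees for polynomial networks under arbitrary labels, for single-index models with $p$ monotone pieces, and for deep ReLU networks (Section 6).

All proofs are in the Appendix.

## 2. Related Work

We review similarity losses and the sample complexity of feature learning.

### 2.1. Similarity Losses and Chance Correction

PSED belongs to the pure consistency framework of Wang et al. (2020). It is close to HSIC (Gretton et al., 2005) and centered alignment (Cortes et al., 2012). Bonnier et al. (2023) use kernelized cumulants for testing.

The polynomials in Section 3 are the classical Appell polynomials. Liu and Li (2022) used them to cluster mixtures of Poincaré distributions. They proved the variance bound in Property 2(a), and they built unbiased estimators with dimension-free variance from auxiliary samples. Theorem 3.2 is an explicit variant of their estimator.

### 2.2. Learnability

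For $p\le2$, our gradient is close to the matrices used in inverse regression (Li, 1991; 1992). For general $p$, the closest work is Damian et al. (2025). They attain the rate $d^{p/2}$ for Gaussian multi-index models with a matrix U-statistic of Hermite tensors, and our gradient has the same algebraic form. Latourelle-Vigeant and Misiakiewicz (2026) extend that theory to spherically symmetric inputs.

Vempala and Xiao (2011) treat inputs that factor over the relevant and irrelevant subspaces. Diakonikolas et al. (2025) allow adversarial labels under Gaussian inputs, with $d^{O(p)}$ samples. Polynomial regression (Kalai et al., 2008) and the robust learners of Diakonikolas et al. (2026) apply to log-concave inputs. To our knowledge, no earlier result gives the exponent $p/2$ for unknown inputs with general dependence.

We borrow recursive halving of the dimension from robust mean estimation (Lai et al., 2016). Section 6 combines our main theorem with conditional gradient steps (Bach, 2017) and with boosting by decision trees (Kearns & Mansour, 1999).

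## 3. Definition and Analytic Solution

Fix an order $p\ge1$ and put $\alpha=\max(p,2)/2$. Positive constants $C,c$ depend only on $p$. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|$ for the Euclidean, Frobenius and operator norms. The orthogonal projection onto a subspace $B$ is $P_B$.

The input $x\in\mathbb R^d$ has finite moments of order $2p$. The label is encoded by a vector $w\in\mathbb R^k$ with $|w|\le1$, and the joint distribution of $(x,w)$ is otherwise arbitrary. We use (1) with $A_{ij}=w_i\cdot w_j$. The one-hot encoding $w=e_y$ gives the original PSED.

**Definition 3.1.** Let $\chi(\omega)=\sum_{q\le p}\mathbb E(\omega\cdot x)^q/q!$. Define symmetric tensors $H_0=1,H_1,\dots,H_p$ by

$$
\frac{e^{\omega\cdot x}}{\chi(\omega)}=\sum_{q=0}^p\frac{\langle H_q(x),\omega^{\otimes q}\rangle}{q!}+O(|\omega|^{p+1}). \tag{2}
$$

The *pure consistency of order $q$* between the label and a direction $v$ is

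$$
\kappa_q(v)=\mathbb E\big[w\,\langle H_q(x),v^{\otimes q}\rangle\big]\in\mathbb R^k .
$$

This is the joint cumulant of $w$ with $q$ copies of $v\cdot x$. For one-hot labels, $\kappa_1(v),\dots,\kappa_p(v)$ all vanish exactly when $v\cdot x$ has the same first $p$ moments in every class.

Three facts follow from (2). We have $\mathbb EH_q(x)=0$ for $q\ge1$. Translating the distribution does not change $H_q(x)$. The tensors of a linear image $Wx$ are $W^{\otimes q}H_q(x)$.

For a standard Gaussian, $H_q$ is the Hermite tensor. In general it depends on order $d^q$ unknown moments, which we cannot afford to estimate. We therefore work with *groups*, each consisting of one labeled sample $(x_0,w)$ and $q$ further independent inputs $x_1,\dots,x_q$.

**Theorem 3.2.** *For $1\le q\le p$ and $I\subseteq\{1,\dots,q\}$, put*

$$
z_I=x_0+\sum_{i\in I}x_i,\qquad c_I=\frac{(-1)^{|I|}(q+1)}{|I|+1},\qquad R=\sum_I c_I\,z_I^{\otimes q}.
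$$

*Then $\mathbb E[R\mid x_0,w]=H_q(x_0)$ for every input distribution.*

For a linear representation $W$ with metric $M=W^{\mathsf T}W$, the *pure similarity* of groups $i$ and $j$ is

$$
\mathbf K_{ij}(M)=\sum_{I,J}c_Ic_J\,\big(z_{i,I}^{\mathsf T}Mz_{j,J}\big)^q. \tag{3}
$$

With this similarity, the gradient of (1) at the identity metric is $-2q\,n(n-1)\,\Gamma$, where

$$
\Gamma=\frac1{n(n-1)}\sum_{i\ne j}(A_{ij}-\bar A)\,R_iR_j^{\mathsf T}. \tag{4}
$$

Here $R_i$ is viewed as a $d\times d^{q-1}$ matrix. No tensor needs to be stored, since

$$
R_iR_j^{\mathsf T}=\sum_{I,J}c_Ic_J\,(z_{i,I}\cdot z_{j,J})^{q-1}\,z_{i,I}z_{j,J}^{\mathsf T}.
$$

Thus $\Gamma$ can be computed in $O(n^2d+nd^2)$ arithmetic operations, given $A$.

## 4. Properties Analysis

We first show why the similarity has to be corrected.

**Property 1 (Bias of the uncorrected similarity).** Let $d$ be even and large, and let $x\sim N(0,I_d)$. There are a balanced binary label and a unit vector $u$ with $|\kappa_4(u)|\ge c$ such that the following holds. For the similarity $(x_i^{\mathsf T}Mx_j)^4$, the large-sample limit of the normalized PSED gradient has $u$ as an eigenvector, and at least $d/2$ of its eigenvalues have strictly larger magnitude than that of $u$.

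So even with infinite data, the uncorrected gradient can rank an informative direction in its lower half. To control the pure similarity we need one assumption, which concerns only the input.

**Definition 4.1.** The input is *$(p,\sigma)$-regular* if $\mathbb E\langle S,H_q(x)\rangle^2\le\sigma^{2q}\|S\|_F^2$ for all $1\le q\le p$ and all tensors $S$ of order $q$.

**Property 2 (Regular inputs).**

(a) If $\operatorname{Var}f(x)\le\rho^2\,\mathbb E|\nabla f(x)|^2$ for all smooth $f$, then $x$ is $(p,p\rho)$-regular.

(b) If $x$ has independent coordinates with $\mathbb E|x_i-\mathbb Ex_i|^{2p}\le1$, then $x$ is $(p,C)$-regular.

(c) If $x$ is $(p,\sigma)$-regular, then $Wx$ is $(p,\sigma\|W\|)$-regular.

The Poincaré inequality in (a) allows strong dependence between coordinates. It holds with $\rho=L$ for every $L$-Lipschitz image of a standard Gaussian, such as the output of a Lipschitz generative network. It holds with $\rho=1$ for every *strongly log-concave* density, by which we mean $e^{-V}$ with $V-|x|^2/2$ convex and possibly infinite outside a convex set (Brascamp & Lieb, 1976). It holds with $\rho=O(\sqrt{\log d})$ for every isotropic log-concave density (Klartag, 2023).

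**Property 3 (Stability of the pure similarity).** If $x$ is $(p,\sigma)$-regular, then $\mathbb E\langle S,R\rangle^2\le C\sigma^{2q}\|S\|_F^2$ for every tensor $S$ of order $q$.

## 5. Learnability of the Pure Similarity Loss

### 5.1. A Bound for One Layer

The usual route to a spectral guarantee is to bound the fluctuation of $\Gamma$ in operator norm. Property 3 controls only second moments, so it leaves room for large spurious eigenvalues. It does limit their number, and keeping half of the spectrum leaves space for them as well as for the signal.

**Lemma 5.1.** *Let the input be $(p,\sigma)$-regular in dimension $D\ge2$, and compute $\Gamma$ from $n\ge2$ groups. Keep the $\lceil D/2\rceil$ eigenvectors whose eigenvalues have the largest magnitude, and let $P$ project onto the remaining ones. View $T=\mathbb E[w\otimes H_q(x)]$ as a $D\times kD^{q-1}$ matrix. Then*

$$
\mathbb E\|PT\|\le C\sigma^q\Big(\frac{D^{\alpha}}{n}+\frac1D\Big)^{1/4}.
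$$

### 5.2. Network Structure

The network has one branch for each order $q$. Every layer is an orthogonal projection that halves the width, and its weights come from one PSED gradient.

**Algorithm 1 (Representation network).** The parameters are the order $p$ and a final width $m\ge1$.

1. For each $q=1,\dots,p$, set $B_q=\mathbb R^d$. While $D=\dim B_q$ exceeds $m$:
   - draw $n_D=\lceil m\,d^\alpha\sqrt{D/d}\,\rceil$ fresh groups and project their inputs onto $B_q$;
   - compute $\Gamma$ from (4);
   - replace $B_q$ by the span of the eigenvectors kept in Lemma 5.1.
2. Return $B=B_1+\dots+B_p$.

### 5.3. Learning Bound

**Theorem 5.2 (Main theorem).** *Algorithm 1 uses $N\le Cm\,d^{\max(p,2)/2}$ samples and $O(N^2(d+k))$ arithmetic operations. It returns a subspace $B$ of dimension at most $pm$. If $x$ is $(p,\sigma)$-regular, then for every joint distribution of $(x,w)$ and every $1\le q\le p$,*

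$$
\mathbb E\sup_{|v|\le1}\big|\kappa_q(v)-\kappa_q(P_Bv)\big|\le C\sigma^q\,m^{-1/4}.
$$

The error does not depend on the dimension, the number of classes or their proportions. The algorithm does not use $\sigma$. For isotropic log-concave inputs, a width $m$ that is polylogarithmic in $d$ gives vanishing error.

The theorem also says that the representation contains a nearly most discriminative direction. To state this in terms of ordinary moments, define

$$
\Delta(v)=\max_{1\le q\le p}\big|\operatorname{Cov}\big(w,\ (v\cdot(x-\mathbb Ex))^q\big)\big| .
$$

**Corollary 5.3.** *If $\sigma\le p$, there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le Cm^{-1/4}$ such that*

$$
\sup_{|v|\le1}\Delta(v)\le C\Big(\sup_{b\in B,\ |b|\le1}\Delta(b)+\zeta\Big).
$$

**Optimality of the exponent.** Let $\psi_p$ have Gaussian mean zero and derivative proportional to

$$
e^{t^2/2}\,\frac{d^{p-1}}{dt^{p-1}}e^{-t^2},
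$$

scaled so that $\sup|\psi_p|=1$. This function is Lipschitz and has $p$ monotone pieces. Gaussian integration by parts shows that its first nonzero Hermite coefficient has order $p$.

Consider $x\sim N(0,I_d)$ with $\mathbb P(y=1\mid x)=(1+\psi_p(u\cdot x))/2$, where $u$ is a uniformly random unit vector. Theorem 1 of Damian et al. (2025) applies to this model. For any $\gamma>0$, no polynomial of degree $O(\log^2d)$ in $O(d^{p/2-\gamma})$ samples weakly separates it from the model with independent labels.

The guarantee of Theorem 5.2, with $m$ a large constant, distinguishes the two models after a constant number of further samples. So do Theorem 6.1 and Corollary 6.3 below. For $p\ge2$, their exponent is therefore optimal in the low-degree sense.

## 6. Methodology

We now attach classifiers to the representation.

### 6.1. Polynomial Classification Layer

Let $\mathcal F_\Lambda$ be the class of networks of arbitrary width

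$$
g(x)=\sum_ja_j\,(v_j\cdot x)^{q_j},\qquad a_j\in\mathbb R^k,\quad |v_j|\le1,\quad 0\le q_j\le p,\quad \sum_j|a_j|\le\Lambda .
$$

By polarization, this class contains every degree-$p$ head with bounded coefficients on every $r$-dimensional orthogonal projection, with $\Lambda$ independent of $d$. Let $\mathrm{CE}(g)=-\mathbb E\log\operatorname{softmax}(g(x))_y$.

**Theorem 6.1.** *Let $x$ be centered and $(p,1)$-regular, and let $y\in\{1,\dots,k\}$ be arbitrary. Let $\Lambda\ge1$ and $0<\varepsilon<1$. There is a polynomial-time algorithm that uses $d^{\max(p,2)/2}\operatorname{poly}(\Lambda/\varepsilon,\log k)$ samples and returns a degree-$p$ polynomial $\hat g$ of $\operatorname{poly}(\Lambda/\varepsilon,\log k)$ linear features, with*

$$
\mathbb E\,\mathrm{CE}(\hat g)\le\inf_{g\in\mathcal F_\Lambda}\mathrm{CE}(g)+\varepsilon .
$$

The method alternates between running Algorithm 1 on the residuals of the current classifier and updating the head.

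### 6.2. Tree Classification Layer

A polynomial head may need a high degree to reach a small error. Conditioning on the features already found can avoid this. For a convex set $Q$, let $\operatorname{gap}(Q)$ be $\sup_{|v|\le1}\Delta(v)$, computed with $w=e_y$ conditionally on $x\in Q$. For a decision tree $\mathcal T$ with halfspace splits, put

$$
\operatorname{gap}(\mathcal T)=\sum_{Q\text{ leaf}}\mathbb P(Q)\operatorname{gap}(Q).
$$

**Theorem 6.2.** *Let $x$ be strongly log-concave and let $y\in\{1,\dots,k\}$ be arbitrary. For fixed $p,k,\varepsilon$, there is a polynomial-time algorithm that uses $O(d^{\max(p,2)/2})$ samples and returns a tree with $O(1)$ leaves and $\mathbb E\operatorname{gap}(\mathcal T)\le\varepsilon$.*

In a typical leaf, no direction separates the classes through its first $p$ moments. The next two results follow from this. In both, the exponent of $d$ does not depend on the accuracy.

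**Corollary 6.3 (Non-monotone links).** *Let $x$ be strongly log-concave and let $y\in\{0,1\}$ satisfy $\mathbb P(y=1\mid x)=\varphi(u\cdot x)$ with $|u|=1$. Suppose the unknown link $\varphi$ is $L$-Lipschitz and has at most $p$ monotone pieces. For fixed $p,L,\varepsilon$, the posterior can be learned to expected $L^1$ error $\varepsilon$ in polynomial time from $O(d^{\max(p,2)/2})$ samples.*

The case $p=1$ is the monotone setting of Kalai and Sastry (2009).

**Corollary 6.4 (Deep ReLU networks).** *Let $x$ be centered with density $e^{-V}$, where $I\preceq\nabla^2V\preceq\beta I$. Let $y=F(P_Ux)$, where $U$ is identified isometrically with $\mathbb R^r$. Suppose $F$ is 1-Lipschitz, positively homogeneous, and not invariant along any direction of $U$. For fixed $F,\beta,\varepsilon$, a polynomial-time algorithm uses $O(d)$ samples and returns a subspace $B$ of dimension $O(1)$ such that*

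$$
\|P_U(I-P_B)\|\le\varepsilon
$$

*with probability at least $1-\varepsilon$.*

After rescaling, this covers bias-free ReLU networks of any depth. The non-invariance condition says only that $U$ is minimal. For Gaussian inputs, Chen et al. (2021) proved that such networks are efficiently learnable, and our proof uses their idea of filtering on large residuals.

## 7. Conclusion

Removing random consistency from the similarity, as well as from the labels, lets PSED find discriminative features at the Gaussian rate without knowledge of the input distribution. A Poincaré inequality takes the place of symmetry and independence, and the main theorem assumes nothing about the labels.

The results have limits. Training is layerwise and spectral, and we do not analyze end-to-end gradient descent. The constants in Section 6.2 are very large, and the optimality statement is a low-degree bound. Mixtures of well-separated clusters need not be regular with small $\sigma$, and whether the same rate holds for them remains open.

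# Appendix

## 8. Proof

### 8.1. Proof of Theorem 3.2 and Property 3

Put $e_i=e^{\omega\cdot x_i}$ and

$$
G(\omega)=(q+1)\,e_0\int_0^1\prod_{i=1}^q(1-te_i)\,dt=\sum_Ic_I\,e^{\omega\cdot z_I}.
$$

The part of $G$ of degree $q$ is $\langle R,\omega^{\otimes q}\rangle/q!$.

Change the upper limit of the integral from $1$ to $1/\chi(\omega)$. The interval between these limits has length $O(|\omega|)$, and each of the $q$ factors is $O(|\omega|)$ on it. So $G$ changes by $O(|\omega|^{q+1})$. Now substitute $t=s/\chi(\omega)$ and write $e_i/\chi=1+b_i$. Up to $O(|\omega|^{q+1})$,

$$
G=(q+1)(1+b_0)\int_0^1\prod_{i=1}^q(1-s-sb_i)\,ds=(1+b_0)\sum_I(-1)^{|I|}\binom q{|I|}^{-1}\prod_{i\in I}b_i ,
$$

where the second equality is the Beta integral.

By (2), the Taylor coefficients of $b_i$ are the tensors $H_j(x_i)$ with $j\ge1$. Hence $R$ equals $H_q(x_0)$ plus a linear combination of symmetrized products

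$$
H_{j_0}(x_0)\otimes\dots\otimes H_{j_q}(x_q),\qquad j_0+\dots+j_q=q,\quad j_0<q .
$$

The coefficients depend only on $q$. Each product contains a factor of mean zero that is independent of the other factors and of $w$. This proves Theorem 3.2.

The second-moment matrix of a tensor product of independent vectors is the tensor product of their second-moment matrices. Under regularity, its norm is at most $\sigma^{2q}$ for each product above and for $H_q(x_0)$. Symmetrization is an orthogonal projection, so the triangle inequality in $L^2$ gives Property 3. □

### 8.2. Proof of Properties 1 and 2

**Property 1.** Let $h=d/2$ and let $x'$ consist of the first $h$ coordinates. Let $f=\operatorname{sign}(|x'|^2-\vartheta)$, where $\vartheta$ is the median of $|x'|^2$. Choose $y\in\{\pm1\}$ with

$$
\mathbb E[y\mid x]=\tfrac12f+\beta\,\psi_4(x_d),
$$

for a small constant $\beta>0$, and let $u$ be the last coordinate vector. The label is balanced and $|\kappa_4(u)|\ge c\beta$.

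Since $A_{ij}-\tfrac12=y_iy_j/2$, the limiting gradient is a nonzero multiple of $SS^{\mathsf T}$. Here

$$
S=\mathbb E[y\,x^{\otimes4}]=\tfrac12S_0+\beta\,\mathbb E[\psi_4(x_d)x_d^4]\,u^{\otimes4},\qquad S_0=\mathbb E[f\,x^{\otimes4}],
$$

viewed as $d\times d^3$ matrices. The tensor $S$ is invariant under sign changes of the coordinates. So $SS^{\mathsf T}$ is diagonal, and its entries are the squared row norms of $S$.

Put $t=\mathbb E[fx_1^2]$ and $a=\mathbb E[fx_1^2x_2^2]$. Rotation invariance gives $|t|=|\mathbb E[f|x'|^2]|/h\le\sqrt{2/h}$ and

$$
a=\frac{\mathbb E\big||x'|^4-\vartheta^2\big|}{h(h+2)}\ge\frac{\vartheta\,\mathbb E\big||x'|^2-\vartheta\big|}{h(h+2)}\ge\frac c{\sqrt h}.
$$

Row $d$ of $S_0$ has squared norm $3ht^2\le6$. Each of the first $h$ rows has squared norm at least $3ht^2+3(h-1)a^2$. Their norms therefore exceed that of row $d$ by a constant. The second term of $S$ affects only row $d$, and changes its norm by at most $C\beta$. A small $\beta$ preserves the ordering. □

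**Property 2.** For (a), we may take $S$ symmetric. Differentiating (2) in $x$ gives $\partial_i\langle S,H_q\rangle=q\langle S_i,H_{q-1}\rangle$, where $S_i$ is the $i$-th slice of $S$. Since $\mathbb EH_q=0$,

$$
\mathbb E\langle S,H_q\rangle^2\le\rho^2q^2\sum_i\mathbb E\langle S_i,H_{q-1}\rangle^2 .
$$

Induction gives the bound $(q!)^2\rho^{2q}\|S\|_F^2$, and $q!\le p^q$.

For (b), the left side of (2) factors over the coordinates up to order $p$. Each entry of $H_q$ is therefore a product, over its distinct indices, of univariate polynomials with mean zero and $L^2$ norm at most $C$. Entries with different index sets are orthogonal, and at most $q^q$ entries share an index set. The bound follows.

For (c), use $\langle S,W^{\otimes q}H_q\rangle=\langle(W^{\mathsf T})^{\otimes q}S,H_q\rangle$. □

### 8.3. Proof of Lemma 5.1

Rescaling $R$ does not change the eigenvectors of $\Gamma$. By Property 3, we may divide $R$ and $T$ by $C\sigma^q$ and assume $\mathbb E\langle S,R\rangle^2\le\|S\|_F^2$ for all $S$.

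Put $\Phi=w\otimes R$, viewed as a $D\times kD^{q-1}$ matrix. Then $\mathbb E\Phi=T$ and $\Phi_i\Phi_j^{\mathsf T}=A_{ij}R_iR_j^{\mathsf T}$. For $S=(S_1,\dots,S_k)$, Cauchy–Schwarz and $|w|\le1$ give

$$
\mathbb E\langle S,\Phi\rangle^2\le\sum_{l=1}^k\mathbb E\langle S_l,R\rangle^2\le\|S\|_F^2. \tag{5}
$$

Taking $S=T$ shows that $\|T\|_F\le1$. The centered matrix $Z=\Phi-T$ also satisfies (5).

Let $\tau=D^\alpha/n+1/D$. We may assume $\tau\le1$, because $\|PT\|\le1$. Note that $D/n\le\tau$ and $1/n\le\tau^2$.

**Step 1: The error on a fixed vector.** Let $\bar Z$ be the average of the $Z_i$, and write $\mathsf U[X]=\frac1{n(n-1)}\sum_{i\ne j}X_iX_j^{\mathsf T}$. Then

$$
\Xi:=\Gamma-TT^{\mathsf T}=\bar ZT^{\mathsf T}+T\bar Z^{\mathsf T}+\mathsf U[Z]-\bar A\,\mathsf U[R].
$$

Fix a unit vector $u$. Applying (5) to each output coordinate gives

$$
\mathbb E|\bar ZT^{\mathsf T}u|^2\le\frac Dn|T^{\mathsf T}u|^2,\qquad \mathbb E|T\bar Z^{\mathsf T}u|^2\le\frac{\|T\|_F^2}n\le\frac1n .
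$$

Centering each of two independent factors cannot increase the second moment of their product. Therefore

$$
\mathbb E|Z_1Z_2^{\mathsf T}u|^2\le\mathbb E|\Phi_1\Phi_2^{\mathsf T}u|^2\le\mathbb E|R_1R_2^{\mathsf T}u|^2\le D\,\mathbb E|R_2^{\mathsf T}u|^2\le D^q .
$$

Both $Z$ and $R$ have mean zero, so the terms of $\mathsf U[\cdot]u$ from different unordered pairs are orthogonal in $L^2$. Hence $\mathbb E|\mathsf U[Z]u|^2$ and $\mathbb E|\mathsf U[R]u|^2$ are at most $4D^q/n^2\le4\tau^2$. Since $|\bar A|\le1$,

$$
\mathbb E|\Xi u|^2\le C\big(\tau|T^{\mathsf T}u|^2+\tau^2\big). \tag{6}
$$

Summing over an orthonormal basis and using $\tau\ge1/D$ gives $\mathbb E\|\Xi\|_F^2\le CD\tau^2$.

**Step 2: The discarded eigenvalues are small.** Write $s_j(\cdot)$ for singular values in decreasing order, and put $j_0=\lfloor D/4\rfloor+1$. Then $2j_0-1\le\lceil D/2\rceil+1$. Weyl's inequality and $\operatorname{tr}TT^{\mathsf T}\le1$ give

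$$
\|P\Gamma\|=s_{\lceil D/2\rceil+1}(\Gamma)\le s_{j_0}(TT^{\mathsf T})+s_{j_0}(\Xi)\le\frac4D+\frac{2\|\Xi\|_F}{\sqrt D}.
$$

Thus $\mathbb E\|P\Gamma\|^2\le C\tau^2$.

**Step 3: Little signal is discarded.** Let $u_j$ be the left singular vectors of $T$, with singular values $s_j$. These vectors are deterministic, and

$$
s_j^2\,Pu_j=P\Gamma u_j-P\Xi u_j .
$$

By (6) and Step 2, $s_j^2\,\mathbb E|Pu_j|^2\le C(\tau+\tau^2/s_j^2)$ whenever $s_j>0$.

At most $\tau^{-1/2}$ indices satisfy $s_j^2>\sqrt\tau$. The other indices contribute at most $\sqrt\tau$ to the operator norm of $PTT^{\mathsf T}P$. Consequently,

$$
\mathbb E\|PT\|^2\le\sqrt\tau+C\tau^{-1/2}\big(\tau+\tau^{3/2}\big)\le C\sqrt\tau .
$$

Taking square roots and undoing the scaling proves the lemma. □

### 8.4. Proof of Theorem 5.2 and Corollary 5.3

Fix $q$. Let $\mathbb R^d=V_0\supset V_1\supset\cdots$ be the successive subspaces of its branch, with dimensions $D_l$. Each layer satisfies $D_{l+1}\le2D_l/3$. The sample sizes therefore sum to at most $Cmd^\alpha$. The operation counts also decrease geometrically, and $N\ge d$, which gives the stated running time.

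Condition on $V_l$. The projected input is $(p,\sigma)$-regular by Property 2(c), and its tensor $T_l$ is the restriction of $T$ to $V_l$. Let $P_l$ project onto the part of $V_l$ that is discarded. Lemma 5.1 and $\alpha\ge1$ give

$$
\mathbb E\|P_lT_l\|\le C\sigma^q\Big(\frac1m\sqrt{\frac{D_l}d}+\frac1{D_l}\Big)^{1/4}. \tag{7}
$$

Take $v\in V_l$ with $|v|\le1$, and let $v'=v-P_lv$ be its projection onto $V_{l+1}$. The difference $v^{\otimes q}-v'^{\otimes q}$ is a sum of $q$ products. Each has one factor $P_lv$, and its other factors have norm at most one. Since $T_l$ is symmetric in its input indices,

$$
|\kappa_q(v)-\kappa_q(v')|\le q\,\|P_lT_l\| .
$$

Summing over the layers gives

$$
\zeta_q:=\sup_{|v|\le1}|\kappa_q(v)-\kappa_q(P_{B_q}v)|\le q\sum_l\|P_lT_l\| .
$$

Every layer has $m<D_l\le d$. Both terms in (7) thus contribute geometric series, and $\mathbb E\zeta_q\le C\sigma^qm^{-1/4}$.

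Finally, $v$ and $P_Bv$ have the same projection onto $B_q$. Hence $|\kappa_q(v)-\kappa_q(P_Bv)|\le2\zeta_q$, which proves the theorem.

For the corollary, fix $|v|\le1$ and put $t=v\cdot(x-\mathbb Ex)$ and $\nu_j=\mathbb Et^j$. Multiplying (2) by $\chi$, for the centered input, gives

$$
t^q-\nu_q=\sum_{j=1}^q\binom qj\nu_{q-j}\,\langle H_j(x),v^{\otimes j}\rangle . \tag{8}
$$

If $\nu_0,\dots,\nu_{q-1}$ are bounded by $C$, then (8) and regularity bound $\operatorname{Var}(t^q)$. Also $\nu_q=\operatorname{Cov}(t,t^{q-1})$. Induction therefore gives

$$
\mathbb Et^{2q}\le C\qquad(q\le p). \tag{9}
$$

Multiply (8) by $w$ and take expectations. This expresses the covariances through the cumulants by a triangular system with unit diagonal and bounded coefficients. Hence

$$
c\max_q|\kappa_q(v)|\le\Delta(v)\le C\max_q|\kappa_q(v)| .
$$

The corollary follows with $b=P_Bv$ and $\zeta=2\sum_q\zeta_q$. □

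### 8.5. Proof of Theorem 6.1

Start from $g_0=0$. In round $t$, let $w=e_y-\operatorname{softmax}(g_t(x))$. Run Algorithm 1 on $w/2$ with fresh samples, and call its output $B$. Define

$$
\phi(x)=\big((P_Bx)^{\otimes q}\big)_{q=0}^p,\qquad S=\mathbb E[w\,\phi(x)^{\mathsf T}].
$$

By (9) and $\dim B\le pm$, we have $\mathbb E|\phi|^2\le Cm^p$. An empirical mean $\hat S$ from $m^{p+1}$ further samples therefore satisfies $\mathbb E\|\hat S-S\|_F\le Cm^{-1/2}$.

**Step 1: A descent direction.** Let

$$
G=\max_{0\le q\le p}\ \sup_{|v|\le1}\big|\mathbb E[w\,(v\cdot x)^q]\big| .
$$

For $b\in B$ with $|b|\le1$, both $|\mathbb Ew|$ and $|\mathbb E[w(b\cdot x)^q]|$ are at most $\|S\|_F$. Corollary 5.3 and (9) then give $G\le C_0(\|S\|_F+\zeta)$, where $C_0$ depends only on $p$.

Put $h_t=C_0\hat S\phi/\|\hat S\|_F$, with $h_t=0$ if $\hat S=0$. Then $\|h_t\|_{L^2}^2\le Cm^p$, and

$$
\mathbb E_{x,y}[w\cdot h_t]\ge C_0\big(\|S\|_F-2\|\hat S-S\|_F\big)\ge G-\zeta',
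$$

where $\zeta'=C_0(\zeta+2\|\hat S-S\|_F)$ has expectation at most $Cm^{-1/4}$.

**Step 2: The update.** For $0<\eta\le1$, set $g_{t+1}=(1-\eta)g_t+\eta\Lambda h_t$. By induction, $\|g_t\|_{L^2}^2\le C\Lambda^2m^p$.

As a function of the logits, cross-entropy is convex, has gradient $-w$, and has Hessian at most the identity. For every $g\in\mathcal F_\Lambda$, convexity gives

$$
\mathrm{CE}(g_t)-\mathrm{CE}(g)\le\mathbb E_{x,y}[w\cdot(g-g_t)]\le\Lambda G-\mathbb E_{x,y}[w\cdot g_t].
$$

The Hessian bound gives

$$
\mathrm{CE}(g_{t+1})\le\mathrm{CE}(g_t)-\eta\,\mathbb E_{x,y}[w\cdot(\Lambda h_t-g_t)]+C\eta^2\Lambda^2m^p .
$$

Together with Step 1, these show that $r_t=\mathbb E\,\mathrm{CE}(g_t)-\mathrm{CE}(g)$ satisfies

$$
r_{t+1}\le(1-\eta)r_t+C\eta\Lambda m^{-1/4}+C\eta^2\Lambda^2m^p .
$$

Since $r_0\le\log k$,

$$
r_t\le e^{-\eta t}\log k+C\Lambda m^{-1/4}+C\eta\Lambda^2m^p .
$$

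Choose $m=\lceil C(\Lambda/\varepsilon)^4\rceil$, $\eta=c\varepsilon/(\Lambda^2m^p)$ and $t=\lceil\eta^{-1}\log(3\log k/\varepsilon)\rceil$. Then $r_t\le\varepsilon$. The polynomial $g_t$ depends on at most $tpm$ linear features, and the total sample size is at most $Ct(md^\alpha+m^{p+1})$. □

### 8.6. Proof of Theorem 6.2

The restriction of a strongly log-concave distribution to a convex set is again strongly log-concave. On every leaf, the input therefore satisfies the Poincaré inequality with $\rho=1$. It is $(p,p)$-regular, and its centered projections on unit vectors have uniformly exponential tails. In particular, $\operatorname{gap}(Q)\le C$.

**Step 1: Splitting one leaf.** Work conditionally on a leaf $Q$ with mean $\mu_Q$, and fix $0<\delta<1$. Run Algorithm 1 with $m=\lceil\delta^{-4}\rceil$. Let $\theta$ be the supremum of $|\operatorname{Cov}(e_y,\mathbf 1_H)|$ over halfspaces $H$ whose normal lies in $B$.

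For $b\in B$ with $|b|\le1$ and $t=b\cdot(x-\mu_Q)$,

$$
\operatorname{Cov}(e_y,t^q)=\int q\,s^{q-1}\operatorname{Cov}(e_y,\mathbf 1_{t>s})\,ds .
$$

The covariance in the integrand has norm at most $\min(\theta,Ce^{-c|s|})$. Bounding this minimum by the geometric mean gives $\Delta(b)\le C\sqrt\theta$.

Choose the halfspace that maximizes the norm of the empirical covariance on fresh samples, and let $\theta_Q$ be the norm of its true covariance. The class has VC dimension at most $pm+1$. So a number of samples depending only on $p,k,\delta$ gives $\mathbb E(\theta-\theta_Q)\le\delta^2$, and exhaustive search in $B$ takes time independent of $d$. By Corollary 5.3,

$$
\operatorname{gap}(Q)\le C\,\mathbb E\sqrt{\theta_Q}+C\delta . \tag{10}
$$

This step uses $N_0=O(d^\alpha)$ samples from $Q$.

**Step 2: Growing the tree.** Grow $J$ levels. At each level, draw $\lceil2^{J+1}N_0/\delta^2\rceil$ fresh samples. Split every leaf that receives at least $N_0$ of them, and set $\theta_Q=0$ for the other leaves.

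Leaves of mass below $\delta2^{-J}$ have total mass at most $\delta$. By Chebyshev's inequality, any other leaf receives too few samples with probability at most $2\delta$. Unsplit leaves therefore contribute at most $C\delta$ to the expected gap.

Let $\mathcal T_j$ be the tree at level $j$, and define

$$
\Psi_j=\sum_{Q\text{ leaf of }\mathcal T_j}\mathbb P(Q)\,\big|\mathbb E[e_y\mid Q]\big|^2\in[0,1].
$$

Splitting $Q$ nontrivially by $H$ raises this quantity by $\mathbb P(Q)\theta_Q^2/\operatorname{Var}(\mathbf 1_H\mid Q)$. Every split thus raises it by at least $\mathbb P(Q)\theta_Q^2$. By (10) and Jensen's inequality,

$$
\mathbb E\operatorname{gap}(\mathcal T_j)\le C\big(\mathbb E[\Psi_{j+1}-\Psi_j]\big)^{1/4}+C\delta .
$$

Return $\mathcal T_j$ for a uniformly random $j\in\{0,\dots,J-1\}$. The increments of $\Psi$ sum to at most one, so the expected gap is at most $CJ^{-1/4}+C\delta$. Choosing $J$ large and $\delta$ small completes the proof. □

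### 8.7. Proof of Corollary 6.3

Assume $L\ge1$. On a leaf $Q$, put $t=u\cdot x$, $\mu=\mathbb E[t\mid Q]$ and $f(t)=\varphi(t)-\mathbb E[y\mid Q]$.

The function $f$ is continuous and has at most $p$ monotone pieces, so it changes sign at most $p$ times. Hence there are zeros $t_1,\dots,t_j$ of $f$, with $j\le p$, and a choice of sign such that

$$
g(t)=\pm\prod_{i=1}^j\frac{t-t_i}{\max(1,|t_i-\mu|)}
$$

satisfies $fg\ge0$ everywhere. The coefficients of $g$ in powers of $t-\mu$ have absolute sum at most $2^p$. Therefore

$$
\mathbb E[fg\mid Q]=\operatorname{Cov}(y,g\mid Q)\le2^p\operatorname{gap}(Q).
$$

Since $|f(t)|\le L\min(1,|t-t_i|)$, each factor of $g$ has magnitude at least

$$
\frac{\min(1,|t-t_i|)}{1+|t-\mu|}\ge\frac{|f(t)|}{L(1+|t-\mu|)} .
$$

The right side is at most one, so $fg\ge|f|^{p+1}/\big(L(1+|t-\mu|)\big)^p$. Hölder's inequality and $\mathbb E[|t-\mu|\mid Q]\le1$ now give

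$$
\mathbb E\big[|f|\mid Q\big]^{p+1}\le(4L)^p\operatorname{gap}(Q).
$$

By Jensen's inequality, the leaf means approximate the posterior with $L^1$ error at most $\big((4L)^p\operatorname{gap}(\mathcal T)\big)^{1/(p+1)}$. Apply Theorem 6.2 with a small enough gap, and estimate the $O(1)$ leaf means from $O(1)$ further samples. □

### 8.8. Proof of Corollary 6.4

Write $F(x)$ for $F(P_Ux)$. Consider any tree $\mathcal T$, and let $B$ be the span of the normals of its splits. We show that $\|P_U(I-P_B)\|>\varepsilon$ forces the gap of order $p=2$ to exceed a constant that depends only on $F,\beta,\varepsilon$.

**Step 1: Large residuals have constant probability.** For every unit $e\in U$, non-invariance and homogeneity give some $u\in U$ with $F(u+e)\ne F(u)$. By compactness of the unit sphere, there are $a_0,R_0>0$ such that $u$ can always be chosen with

$$
|u|\le R_0,\qquad |F(u+e)-F(u)|\ge a_0 .
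$$

If $\|P_U(I-P_B)\|>\varepsilon$, there is a vector $b\perp B$ with $|b|\le1/\varepsilon$ such that $e=P_Ub$ is a unit vector. Take the corresponding $u$, and put

$$
a=\sqrt{r+1}+2,\qquad \lambda=\frac{2a+1+4\sqrt r}{a_0},\qquad \xi_1=\lambda u,\qquad \xi_2=\lambda(u+b).
$$

The event $|P_Ux|\le2\sqrt r$ has probability at least $3/4$. On this event,

$$
|F(x+\xi_1)-F(x+\xi_2)|\ge\lambda a_0-4\sqrt r>2a .
$$

The points $x+\xi_1$ and $x+\xi_2$ lie in the same leaf, because $b\perp B$. So at least one of them belongs to

$$
\mathcal E=\{z:\ |F(z)-F(\mu_{Q(z)})|>a\},
$$

where $Q(z)$ is the leaf containing $z$. Hence $\mathbb P(x+\xi\in\mathcal E)\ge3/8$ for one of the shifts $\xi\in\{\xi_1,\xi_2\}$.

Since $\mathbb E\nabla V(x)=0$, the relative entropy of the law of $x+\xi$ with respect to that of $x$ is

$$
\mathbb E[V(x+\xi)-V(x)]\le\beta|\xi|^2/2 .
$$

Data processing gives $\tfrac38\log(1/\mathbb P(\mathcal E))\le\beta|\xi|^2/2+\log2$. As $|\xi|\le\lambda(R_0+1/\varepsilon)$, we obtain $\mathbb P(\mathcal E)\ge2c_0$. The constant $c_0>0$ does not depend on $d$ or on the tree.

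**Step 2: Large residuals create a second-moment gap.** Define the class label to be $\lfloor y\rfloor$ when $|y|<\sqrt{r/c_0}$, and one extra symbol otherwise. The number $k$ of classes is constant. Since $|y|\le|P_Ux|$, the extra symbol has probability at most $c_0$.

Let $\mathcal E'$ be the event that the class label is an integer at distance more than $a-1$ from $F(\mu_{Q(x)})$. It contains $\mathcal E$ except where the extra symbol occurs, so $\mathbb P(\mathcal E')\ge c_0$. On each leaf, it is a union of classes.

On $\mathcal E'$, the Lipschitz property gives $|P_U(x-\mu_Q)|^2\ge(a-2)^2=r+1$. The conditional mean of this quantity on $Q$ is at most $r$. Expanding it in an orthonormal basis of $U$ gives

$$
\mathbb P(\mathcal E'\mid Q)\le\operatorname{Cov}\big(\mathbf 1_{\mathcal E'},\,|P_U(x-\mu_Q)|^2\ \big|\ Q\big)\le r\sqrt k\,\operatorname{gap}(Q).
$$

Thus $\operatorname{gap}(\mathcal T)\ge c_0/(r\sqrt k)$ whenever $\|P_U(I-P_B)\|>\varepsilon$.

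Apply Theorem 6.2 to these class labels, with $p=2$ and expected gap at most $\varepsilon c_0/(r\sqrt k)$. The resulting tree has $O(1)$ splits, so $\dim B=O(1)$. Markov's inequality completes the proof. □
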